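# How many measurements does nested structure save? Tight bounds for hierarchical compressive sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many nonadaptive linear measurements are needed to stably recover a $K$-sparse signal of length $N$ with nested structure. Such a signal has a known number, at least two, of nonzero coefficients in each layer, and its magnitudes decrease from layer to layer, possibly at a prescribed rate. For bounded noise and matrices of bounded column energy, we prove bounds that match up to absolute constants for all layer profiles, all noise amplifications $A\ge15$ and all failure probabilities up to $1/2$. If one matrix must serve all signals, nestedness saves at most a constant factor over knowing the layer sparsities alone. For a fixed signal and a random matrix, ordering without prescribed decay saves at most a factor of order $1+\log\log(16N/K)/\log A$, and this is attained. When finer layers are no denser than coarser ones and the failure probability is at least $e^{-K}$, we also find the leading constant as $A\to\infty$, up to $9K$ additional measurements. It is attained by attenuating the columns layer by layer. Gaussian matrices can lose a factor of two in this constant, and no more.

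## 1 Introduction

Compressive sampling (CS) recovers a $K$-sparse signal from $O(K\log(eN/K))$ measurements, for instance by CoSaMP [1], and structural knowledge can lower this number [2]. Colonnese et al. [3] considered signals whose coefficients are arranged in layers, with the coarser layers holding the larger coefficients. Their Hierarchical CoSaMP (HCoSaMP) enlarges the reconstruction domain one layer at a time. They argue that this saves measurements, because each stage faces only the sparsity of one layer. They also suggest adapting the sensing matrix to the layers.

Their convergence theorem does not quantify the saving. It bounds the error by 15 times a noise term, under a restricted isometry property (RIP) whose order is the size of the current domain. At the last stage this order is $N$, which requires $N$ measurements. The best general bound we know for these signals comes from sparsity in levels [4]: if layer $l$ has $N_l$ entries of which $K_l$ are nonzero, then $O(\sum_lK_l\log(eN_l/K_l))$ measurements suffice. That bound does not use the ordering.

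Here we determine what the ordering is worth, over all decoders and all matrices of bounded column energy, for known $K_l\ge2$.

- Any guarantee that holds for all nested signals at once must pay for the sum over all layers, however fast the magnitudes decay.
- A guarantee for each fixed signal pays only for the heaviest set of layers that can compete at a common noise level. At constant amplification, plain ordering saves at most a doubly logarithmic factor. Prescribed geometric decay can reduce the cost to $K$ plus that of one layer.
- For layers of nonincreasing density and large amplification, the leading constant of the fixed-signal cost solves a scheduling problem, up to $O(K)$ measurements. The schedule gives the sensing matrix.

At amplification 15, a thresholding algorithm attains the optimal order. Our decoders for general amplification use exhaustive search.

Section 2 fixes the acquisition model and Section 3 the signal class. Section 4 contains the bounds and a discussion of related works. Section 5 gives the extremal examples, and Section 6 concludes.

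## 2 Compressive sampling basics

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. A *Gaussian* matrix with $M$ rows has i.i.d. normal entries of mean zero and variance $1/M$.

A coefficient vector $\alpha\in\mathbb R^N$ is acquired as $y=\Phi\alpha+n$, with $\|n\|\le\epsilon$. A *scheme* consists of a random $M\times N$ matrix $\Phi$ whose columns satisfy

$$\mathbb E\|\phi_i\|^2\le2,\qquad i=1,\dots,N,\tag{1}$$

and a decoder that computes $\hat\alpha$ from $\Phi$, $y$ and $\epsilon$. Every RIP matrix satisfies (1).

Fix an amplification $A\ge15$ and write $a=\log A$. A realization of the scheme is *stable at* $\alpha$ if $\|\hat\alpha-\alpha\|\le A\epsilon$ for all $\epsilon>0$ and all $\|n\|\le\epsilon$. For a class $\mathcal X$ and $0\le\eta\le1/2$, let $M^*(\mathcal X)$ be the least $M$ for which some scheme is stable at each $\alpha\in\mathcal X$ with probability at least $1-\eta$. Guarantees valid for all signals at once have $\eta=0$.

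If a realization is stable at both $\alpha$ and $\alpha'$, then decoding $y=\Phi(\alpha+\alpha')/2$ shows that

$$\|\alpha'-\alpha\|\le A\|\Phi(\alpha'-\alpha)\|.\tag{2}$$

Conversely, the decoder that returns any member of $\mathcal X$ with residual at most $\epsilon$ is stable at $\alpha\in\mathcal X$ whenever

$$\|\alpha'-\alpha\|\le\tfrac A2\|\Phi(\alpha'-\alpha)\|\quad\text{for all }\alpha'\in\mathcal X.\tag{3}$$

## 3 Sparse signals with nested structure

Let $\emptyset=\mathbb L_{-1}\subset\mathbb L_0\subset\dots\subset\mathbb L_L=\{1,\dots,N\}$. Layer $l$ is $\mathbb L_l\setminus\mathbb L_{l-1}$, and $N_l$ is its size. Fix integers $2\le K_l\le N_l$ with sum $K$. Let $\mathcal S$ be the class of vectors with exactly $K_l$ nonzero entries in layer $l$. We write $\Omega$ for the support of $\alpha$ and $\Omega_l$ for its part in layer $l$.

Given an envelope $w_0,\dots,w_L>0$, the *nested class* $\mathcal N$ consists of the $\alpha\in\mathcal S$ such that

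$$\frac{|\alpha_i|}{w_p}\ge\frac{|\alpha_j|}{w_q}\qquad\text{for all }i\in\Omega_p,\ j\in\Omega_q,\ p<q.\tag{4}$$

For $w\equiv1$, this says that restriction to $\mathbb L_l$ gives a best $(K_0+\dots+K_l)$-term approximation, which is the nested approximation property as used in [3, Section 3]. A decreasing envelope imposes additional decay.

Define

$$\lambda_l=1+\Big\lceil\log\frac{N_l}{K_l}\Big\rceil,\qquad W_l=K_l\lambda_l,\qquad H=\sum_lW_l,\qquad t_l=\log\frac{\sqrt{\lambda_l}}{w_l}.$$

An index $i$ inherits the values $\lambda_i,w_i,t_i$ of its layer. The *weight* of an index set $S$ is $\lambda(S)=\sum_{i\in S}\lambda_i$. For a nonempty set $I$ of layers, put

$$W(I)=\sum_{l\in I}W_l,\qquad \beta(I)=\max_{p\le q,\ p,q\in I}(t_q-t_p).$$

The quantity that replaces $H$ for nested signals is

$$D=\max\{W(I):\beta(I)\le a\}.\tag{5}$$

To see its meaning, call $r_i=|\alpha_i|/\sqrt{\lambda_i}=(|\alpha_i|/w_i)e^{-t_i}$ the *strength* of a coefficient.

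**Lemma 3.1.** *For $\alpha\in\mathcal N$ and $\sigma>0$, the set $\{i:\sigma/A\le r_i\le\sigma\}$ has weight at most $D$.*

*Proof.* If the set contains $i\in\Omega_p$ and $j\in\Omega_q$ with $p<q$, then (4) gives $e^{t_q-t_p}\le r_i/r_j\le A$. So the set $I$ of layers that it meets has $\beta(I)\le a$. ∎

## 4 Measurement bounds for hierarchical recovery

### 4.1 The order of the number of measurements

**Theorem 4.1.** *For all layer sizes and sparsities $2\le K_l\le N_l$, all envelopes, all $A\ge15$ and all $0\le\eta\le1/2$,*

$$M^*(\mathcal N)\asymp K+\frac{\min\{H,\ D+\log(1/\eta)\}}{\log A},\qquad M^*(\mathcal S)\asymp K+\frac H{\log A}.\tag{6}$$

In particular, the two classes need the same order of measurements when $\eta=0$.

*Proof (Part I: Lower bounds).* Consider any scheme for $\mathcal N$ with failure probability at most $\eta$.

*Step 1: $M\ge K$.* Take a signal for which the inequalities (4) are strict. A small $K$-dimensional cube around it lies in $\mathcal N$. Place a regular grid of $Q^K$ points in this cube. By (2), the images of the stable grid points are separated by a constant times $1/Q$, and they lie in a bounded subset of $\mathbb R^M$. For each realization there are therefore $O(Q^M)$ of them as $Q\to\infty$. If $M<K$, the stable fraction tends to zero for each realization, hence also in expectation. This contradicts $\eta\le1/2$.

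The other steps use the following random vectors. Given $0\le k_l\le K_l$ and strengths $r_l>0$, fix $k_l$ disjoint cells of size $\lfloor N_l/K_l\rfloor$ in layer $l$. Independently in each cell, place one entry of magnitude $r_l\sqrt{\lambda_l}$, with uniform position and sign. Let $z,z'$ be independent copies of this vector, independent of $\Phi$. Both have squared norm $R^2=\sum_lk_l\lambda_lr_l^2$.

**Lemma 4.1.** *(a) If $r_l\ge\rho>0$ for $l\in I$, then for $s\ge0$,*

$$\mathbb P\{\|z-z'\|^2\le\rho^2s\}\le\exp\Big(4K+s-\sum_{l\in I}k_l\lambda_l\Big).$$

*(b) Let a property of $(\Phi,z)$ hold with probability at least $1/2$, and let $0<\epsilon\le R$. With probability at least $\frac1{16}\big(\frac{\epsilon}{13R}\big)^M$, it holds for both $z$ and $z'$, and $\|\Phi(z-z')\|\le\epsilon$.*

The proof is in Appendix 1.

*Step 2: competing layers.* Fix a nonempty set $I$ of layers. Put $v_l=\max\{e^{t_q}:q\in I,\ q\ge l\}$ for $l\le\max I$, and keep $v_l$ constant afterwards. This sequence is nonincreasing, so the magnitudes $w_lv_l$ satisfy (4). Their strengths $r_l=v_le^{-t_l}$ lie in $[1,e^{\beta(I)}]$ for $l\in I$.

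Take $k_l=K_l$ on $I$ and $k_l=0$ elsewhere. Fill the remaining layers with a fixed vector $\alpha^0$ of magnitudes $w_lv_l$, so that $\alpha^0+z\in\mathcal N$. Here $W(I)\le R^2\le e^{2\beta(I)}W(I)$.

Suppose that $x=W(I)/M\ge1$. Apply Lemma 4.1(b) to stability at $\alpha^0+z$, with $\epsilon=\sqrt M/A$. On the resulting event, (2) gives $\|z-z'\|^2\le M$. Lemma 4.1(a) therefore yields

$$\tfrac1{16}\big(13Ae^{\beta(I)}\sqrt x\big)^{-M}\le e^{4K+M-W(I)}.$$

Since $K\le M$, we obtain $x\le a+\beta(I)+\frac12\log x+C$. Consequently

$$\frac{W(I)}M\le a+\beta(I)+C\log\big(a+\beta(I)\big),\tag{7}$$

which also holds if $x<1$. Choosing $I$ to attain (5) gives $M\ge cD/a$.

*Step 3: the failure probability.* Take $k_l=\lfloor K_l/2\rfloor$ and $r_l=1$, so that $R^2\ge H/3$. Let $h=z-z'$. By Lemma 4.1, with a property that always holds,

$$\mathbb P\Big\{\|\Phi h\|\le\frac R{2A}\Big\}\ge\tfrac1{16}(26A)^{-M},\qquad \mathbb P\Big\{\|h\|\le\frac R2\Big\}\le e^{4K-H/4}.$$

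The vector $h$ need not be nested, but it has at most $K_l$ nonzero entries in layer $l$. For each value of $h$, fix a strictly nested $\alpha$ whose support contains that of $h$, and an $s>0$ so small that $\alpha+sh\in\mathcal N$. These two signals are independent of $\Phi$. By (2), stability fails at one of them whenever $\|h\|>A\|\Phi h\|$. Hence

$$2\eta\ge\tfrac1{16}(26A)^{-M}-e^{4K-H/4}.$$

As $K\le M$, this gives $\min\{H,\log(1/\eta)\}\le CMa$.

The three steps prove the lower bound for $\mathcal N$. The class $\mathcal S$ contains the nested class with $w_l=\sqrt{\lambda_l}$, for which $D=H$, so its lower bound follows too. ∎

*Proof (Part II: Upper bounds).* We use the following estimate, proved in Appendix 2.

**Lemma 4.2.** *Let $\Gamma$ be Gaussian with $M\ge4K$ rows. Fix a set $\Omega$ with $|\Omega|\le K$ and a number $u>0$, and put $\theta_S=\lambda(S)+K+u$. With probability at least $1-e^{-u}$, for every $S$ and every unit vector $h$ supported in $\Omega\cup S$,*

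$$\big|\|\Gamma h\|-1\big|\le3\sqrt{\theta_S/M},\tag{8}$$

$$\|\Gamma h\|\ge\tfrac1{2e}\,e^{-\theta_S/(M-2K)}\quad\text{if }2\le|\Omega\cup S|\le2K.\tag{9}$$

Fix $\alpha\in\mathcal N$. For $\alpha'\in\mathcal N$, let $h=\alpha'-\alpha$ and $S=\operatorname{supp}(\alpha')\setminus\Omega$. Thus $h=\alpha'$ on $S$. We claim that $\Omega\cup S$ splits into a set $U\supseteq\Omega$ and sets $S_1,S_2,\dots$ such that

$$\lambda(U\setminus\Omega)\le D+\frac Da,\qquad\lambda(S_j)\le D,\qquad\sum_j\|h_{S_j}\|\le\kappa\|h_U\|,\quad\text{where }\kappa=\frac{\sqrt a}{A-1}.\tag{10}$$

If $\lambda(S)<D/a$, take $U=\Omega\cup S$. Otherwise, let $r_i$ be the strengths of $\alpha'$, and let $\sigma$ be the largest number with $\lambda(\{i\in S:r_i\ge\sigma\})\ge D/a$. Set

$$U=\Omega\cup\{i\in S:r_i\ge\sigma/A\},\qquad S_j=\{i\in S:\sigma A^{-j-1}\le r_i<\sigma A^{-j}\}.$$

The weight bounds follow from the maximality of $\sigma$ and Lemma 3.1. Moreover, $\|h_U\|\ge\sigma\sqrt{D/a}$ and $\|h_{S_j}\|\le\sigma A^{-j}\sqrt D$. This proves (10).

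Suppose that $\|\Gamma h_U\|\ge\sigma_-\|h_U\|$ and $\|\Gamma h_{S_j}\|\le\sigma_+\|h_{S_j}\|$ for all $j$, with $\sigma_->\kappa\sigma_+$. The triangle inequality gives

$$\|h\|\le\frac{1+\kappa}{\sigma_--\kappa\sigma_+}\,\|\Gamma h\|.\tag{11}$$

For $\eta>0$, take $u=\log(1/\eta)$ and $M\ge C_1(K+(D+u)/a)$. The sets in (10) then have $\theta/M\le2a/C_1$. For a large enough absolute constant $C_1$, we may take $\sigma_+=A^{1/4}$ by (8). We may also take $\sigma_-=A^{-1/4}$, by (8) when $a<16$ and by (9) when $a\ge16$. For $A\ge15$ we have $\kappa\le\frac12A^{-1/2}$, so the factor in (11) is at most $\frac52A^{1/4}\le A/2$. This proves (3) for $\Phi=\Gamma$.

Finally, take $M\ge C_1(K+H/a)$ and apply Lemma 4.2 with $\Omega=\emptyset$ and $u=1$. The union of any two supports from $\mathcal S$ has weight at most $2H$. The same estimate gives $\|\Gamma h\|\ge A^{-1/4}\|h\|$ for all differences $h$ of members of $\mathcal S$. This event has probability above $1/2$, so $\Gamma$ conditioned on it satisfies (1). It also satisfies (3) for all of $\mathcal S$ at once. ∎

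**Corollary 4.1.** *Under the assumptions of Theorem 4.1, if $w\equiv1$ then*

$$\frac{M^*(\mathcal S)}{M^*(\mathcal N)}\le C\Big(1+\frac{\log\log(16N/K)}{\log A}\Big).\tag{12}$$

*Proof.* Let $\lambda^*=4+2\log(N/K)$. Since $W_l\le N_l\lambda_le^{2-\lambda_l}\le N_le^{2-\lambda_l/2}$, the layers with $\lambda_l>\lambda^*$ contribute at most $K$ to $H$. The other layers split into at most $1+(\log\lambda^*)/(2a)$ sets, in each of which $\lambda_l$ varies by a factor of at most $A^2$. Each such set has $\beta\le a$. Thus $H\le K+\big(1+(\log\lambda^*)/(2a)\big)D$, and (6) gives the claim. ∎

Section 5.1 shows that (12) is attained.

### 4.2 The leading constant and the design of the matrix

Assume now that $t_0\le\dots\le t_L$. This holds whenever the densities $K_l/N_l$ and the envelope are nonincreasing. Define

$$G=\max_{p\le q}\frac{W_p+\dots+W_q}{\log A+t_q-t_p},\qquad\gamma=\sqrt{\frac{\log\log A}{\log A}}.\tag{13}$$

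One can view layer $l$ as a job of size $W_l$, released at time $t_l$ and due at time $t_l+a$. Then $G$ is the least speed at which one machine meets all deadlines. In the proof, multiplying the columns of a layer by $e^{-d}$ plays the role of postponing its job by $d$.

**Theorem 4.2.** *Let $t_0\le\dots\le t_L$ and $e^{-K}\le\eta\le1/2$, and let $A$ exceed a suitable absolute constant.*

*Part I (Optimal matrices). We have*

$$(1-C\gamma)\,G\le M^*(\mathcal N)\le(1+C\gamma)\,G+9K.$$

*In particular, $M^*(\mathcal N)=(1+o(1))G$ if $A\to\infty$ and $K=o(G)$, uniformly in the number of layers.*

*Part II (Gaussian matrices). A Gaussian matrix with at most $2(1+\gamma)G+5K$ rows suffices. There is a sequence of instances with $w\equiv1$, $A\to\infty$ and $K=o(G)$ on which a Gaussian matrix needs $(2-o(1))G$ rows, whatever the decoder.*

*Proof (Part I).* The lower bound is (7), applied to the interval of layers attaining (13). For the upper bound, set

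$$T=\gamma a,\qquad\tau=2\log a=2\gamma T,\qquad m=\frac G{1-3\gamma},\qquad m'=\frac Ga.$$

*Step 1: the schedule.* Assign layer $l$ to the group $g(l)=\lceil t_l/T\rceil$. For each integer $g$ from $g(0)$ to $g(L)$, let $V_g$ be the sum of the $W_l$ in group $g$. By (13), any $k$ consecutive groups satisfy $\sum V_g\le G(a+kT)$. In particular $V_g\le2aG=2a^2m'$. Over $k$ consecutive groups we also have

$$\sum(V_g/m+\tau)\le(1-3\gamma)(a+kT)+2\gamma kT\le a-3T+kT.$$

Define starting times by $b_{g(0)}=g(0)T$ and

$$b_{g+1}=\max\{(g+1)T,\ b_g+V_g/m+\tau\}.\tag{14}$$

Unrolling the recursion gives

$$b_g+\frac{V_g}m\le\max_{f\le g}\Big[fT+\sum_{j=f}^g\Big(\frac{V_j}m+\tau\Big)\Big]\le a-T+(g-1)T.\tag{15}$$

*Step 2: the matrix.* Let $\Lambda$ be the diagonal matrix that multiplies layer $l$ by $e^{t_l-b_{g(l)}}\le1$. Take Gaussian matrices $\Gamma$ and $\Gamma'$ with $4K+\lceil m\rceil$ and $4K+\lceil m'\rceil$ rows, and set

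$$\Phi=\begin{pmatrix}\Gamma\Lambda\\ \Gamma'\end{pmatrix}.$$

This matrix satisfies (1) and has at most $(1+C\gamma)G+9K$ rows.

Fix $\alpha\in\mathcal N$ and apply Lemma 4.2 to both matrices, with $u=K+1$. With probability at least $1-e^{-K}$, every vector $x$ supported in a set $\Omega\cup F$ with $|F|\le K$ satisfies

$$c\,e^{-\lambda(F)/m}\|x\|\le\|\Gamma x\|\le C\sqrt{1+\lambda(F)/m}\;\|x\|,\tag{16}$$

and the same holds for $\Gamma'$ with $m'$ in place of $m$.

*Step 3: verification of (3).* Let $\alpha'\in\mathcal N$, $h=\alpha'-\alpha$ and $S=\operatorname{supp}(\alpha')\setminus\Omega$. If $\lambda(S)<m'$, then $\|h\|\le C\|\Gamma'h\|$ and we are done.

Otherwise, list $S$ in nonincreasing order of $v_i=|\alpha'_i|/w_i$. By (4), this can be done with the layers in order. Consider the first index at which the cumulative weight reaches $m'$. Let $v$ be its value of $v_i$, let $g$ be its group, and let $P$ be the set of indexes preceding it. For $f\ge g$, let $S_f$ be the part of $S\setminus P$ in group $f$.

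For $i\in S$ in group $f$, we have $|(\Lambda h)_i|=v_i\sqrt{\lambda_i}\,e^{-b_f}$. Hence the set $U=\Omega\cup P\cup S_g$ satisfies

$$\lambda(U\setminus\Omega)\le m+V_g,\qquad\|(\Lambda h)_U\|\ge v\sqrt{m'}\,e^{-b_g}.$$

For $f>g$, (14) gives

$$\|(\Lambda h)_{S_f}\|\le v\sqrt{V_f}\,e^{-b_f}\le\sqrt2\,a\,v\sqrt{m'}\,e^{-b_g-V_g/m-(f-g)\tau}.$$

By (16), $\Gamma$ expands each of these later pieces by at most $C\sqrt a$. Since $e^{-\tau}=a^{-2}$, for large $A$ we obtain

$$\|\Gamma\Lambda h\|\ge\big(c-Ca^{-1/2}\big)\,v\sqrt{m'}\,e^{-b_g-V_g/m}\ge\tfrac c2\,v\sqrt{m'}\,e^{-b_g-V_g/m}.\tag{17}$$

The layers of group $f$ have $t_l>(f-1)T$, so $\|h_{S_f}\|\le v\sqrt{V_f}\,e^{-(f-1)T}$. Combining this with (15) and (17),

$$\sum_{f\ge g}\|h_{S_f}\|\le Ca\,v\sqrt{m'}\,e^{-(g-1)T}\le Ca\,e^{a-T}\|\Phi h\|.$$

The unattenuated block controls the rest of $h$. Since $\lambda(P)<m'$ and $V_f\le2a^2m'$, the bounds (16) for $\Gamma'$ give

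$$c\|h_{\Omega\cup P}\|\le\|\Gamma'h\|+Ca\sum_{f\ge g}\|h_{S_f}\|.$$

Altogether, $\|h\|\le Ca^2e^{-T}A\|\Phi h\|$. As $T=\sqrt{a\log a}$, this proves (3) for large $A$. ∎

*Proof (Part II).* By (13), $D\le2aG$. Take $\Gamma$ with $4K+\lceil2(1+\gamma)G\rceil$ rows and apply Lemma 4.2 with $u=K$. For the sets in (10), we may use

$$\sigma_-=c\,e^{-(a+1)/(1+\gamma)}\ge c'e^{T/2}/A,\qquad\sigma_+=C\sqrt a.$$

Since $\kappa\sigma_+\le Ca/A$ and $e^{T/2}/a\to\infty$, inequality (11) gives (3) for large $A$. The sequence of instances is constructed in Section 5.2. ∎

### 4.3 An efficient decoder

At the amplification used in [3], the order in (6) is attained by lowering a threshold on the strengths.

**Algorithm 1** Layer-weighted thresholding

*Initialization:* Let $J\ge0$ be the least integer with $3\epsilon2^J\ge\|y\|$. Put $s_j=3\epsilon2^{J-j}$ and $\alpha^{(0)}=0$.

*For $j=1,\dots,J$:*

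1. Compute $x=\alpha^{(j-1)}+\Phi^\top(y-\Phi\alpha^{(j-1)})$.
2. Set $\alpha^{(j)}_i=x_i$ if $x_i^2>\lambda_is_j^2/D$, and $\alpha^{(j)}_i=0$ otherwise.

*Output:* $\hat\alpha=\alpha^{(J)}$.

**Theorem 4.3.** *Let $A=15$ and $0\le\eta\le1/2$. There is a random matrix satisfying (1), with $O(M^*(\mathcal N))$ rows, for which Algorithm 1 is stable at each $\alpha\in\mathcal N$ with probability at least $1-\eta$.*

*Proof.* We need the operator norm bound $\|\mathrm{Id}-\Phi_U^\top\Phi_U\|\le0.1$ for all $U=\Omega\cup S$ with $\lambda(S)\le3D$. By (8), a Gaussian matrix with $C(K+D+\log(1/\eta))$ rows has this property with probability at least $1-\eta$. Alternatively, with $CH$ rows, it holds for all sets $U$ of weight at most $4H$ with probability above $1/2$, and we condition on this event. We use the smaller of the two matrices.

We show by induction that $\|\alpha^{(j)}-\alpha\|\le3s_j$ and $\lambda(\operatorname{supp}(\alpha^{(j)})\setminus\Omega)\le D$. For $j=0$, we have $\|\alpha\|\le(\|y\|+\epsilon)/\sqrt{0.9}\le3s_0$. At step $j$, write

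$$x=\alpha+\xi,\qquad\xi=(\mathrm{Id}-\Phi^\top\Phi)(\alpha^{(j-1)}-\alpha)+\Phi^\top n.$$

For every $F$ with $\lambda(F)\le2D$, the induction hypothesis gives

$$\|\xi_{\Omega\cup F}\|\le0.6s_j+\sqrt{1.1}\,\epsilon\le s_j.$$

Suppose that the retained indexes outside $\Omega$ had weight above $D$. Since each $\lambda_i\le D$, some subset $F$ of them would have weight in $(D,2D]$. The threshold would then force $\|\xi_F\|>s_j$, a contradiction.

The error at a retained index is $|\xi_i|$. At a discarded index with $r_i>2s_j/\sqrt D$, it is $|\alpha_i|\le2|\xi_i|$. By Lemma 3.1, the entries with $r_i\le2s_j/\sqrt D$ have total energy at most $4s_j^2\sum_{k\ge0}15^{-2k}\le5s_j^2$. The squared error is therefore at most $9s_j^2$, which completes the induction. The output has error at most $3s_J=9\epsilon$. ∎

### 4.4 Related works

The nested approximation property originates with Baraniuk et al. [2], as a property of a model of supports. The bound $O(H)$ at constant amplification is known for sparsity in levels, with efficient decoders; see [4] and its references. Theorem 4.1 identifies when nestedness improves on it.

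For unstructured signals, Do Ba et al. [5] proved the lower bound $K\log(N/K)$ for randomized recovery. Price and Woodruff [6] obtained $K\log(N/K)/\log A$ for approximation factor $A$, and Gilbert et al. [7] obtained the term $\log(1/\eta)$. These works place the perturbation in the signal rather than in the measurements. The one-layer case of (6) is the counterpart of [6], and volume arguments such as Lemma 4.1 are standard. Our contribution is the interaction of the layers, expressed by $D$ and $G$.

The closest work on ordered magnitudes is by Fletcher, Rangan and Goyal [8]. For random supports of a single density and Gaussian noise, they give sufficient conditions for sequential support detection, and show the benefit of an exponential power profile. Decay also helps orthogonal matching pursuit [9], and power allocation is central to sparse superposition codes [10]. The idea of attenuating columns comes from this use of power shaping. These works do not give matching bounds over all matrices for layered signals.

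Expression (13) is the classical feasibility condition for scheduling with deadlines [11], and (14) is Lindley's recursion [12]. The splitting (10) adapts the block decomposition of [13]. Algorithm 1 and its induction follow Ndaoud [14], who assumes the RIP of order $3K$. Here Lemma 3.1 permits an isometry on a smaller family of sets.

## 5 Examples

Any positive integer value of $\lambda_l$ can be realized by taking $N_l=\lfloor K_le^{\lambda_l-1}\rfloor$. Throughout this section, $e^{-K}\le\eta\le1/2$.

### 5.1 The largest saving from ordering

Let $w\equiv1$, $\lambda_l=4^l$ and $K_l=k4^{L-l}$, with $k\ge2$. Every layer has $W_l=k4^L\asymp K$, and $t_l=l\log2$. Hence $D\le(1+\log_2A)K$ and $H\asymp(L+1)K$. Also, $\log\log(16N/K)\asymp L+1$. Theorem 4.1 gives

$$M^*(\mathcal N)\asymp K,\qquad M^*(\mathcal S)\asymp K\Big(1+\frac{\log\log(16N/K)}{\log A}\Big),$$

so (12) is attained.

Prescribed decay can save more. Suppose that the densities are nonincreasing, $w_l=2^{-l/2}$ and $A=15$. A set $I$ with $\beta(I)\le a$ then has at most eight layers, so

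$$M^*(\mathcal N)\asymp K+\max_lW_l.$$

In this regime, the one-layer-at-a-time reasoning of [3] gives the right order, apart from the term $K$. For the wavelet-like profile $K_l=k$, $N_l=k2^l$, the cost is of order $K$. With $\eta=0$ it rises to order $K(L+1)$.

### 5.2 Gaussian matrices lose a factor of two

We complete the proof of Theorem 4.2. Let $L\to\infty$, and take $w\equiv1$ and

$$A=2^L,\qquad\lambda_l=L^24^l,\qquad K_0=2L4^L,\qquad K_l=2\cdot4^{L-l}\quad(l\ge1).$$

With $W=2L^24^L$, we have $W_0=LW$ and $W_l=W$ for $l\ge1$. Since $t_q-t_p=(q-p)\log2$, formula (13) gives $G=W/\log2$. Moreover, $K\le2W/L=o(G)$.

Suppose that a scheme with a Gaussian matrix of $M\le2G$ rows has failure probability at most $\eta$. Use Lemma 4.1 with $k_l=K_l$ and $r_l=2^{-l}$. All nonzero magnitudes equal $L$, so $z,z'\in\mathcal N$, and $W\le R^2\le(L+1)W$. Put $h=z-z'$ and $\epsilon=2^{-L}\sqrt W$. By Lemma 4.1(b) and (2),

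$$\mathbb P\{\|\Phi h\|\le\epsilon,\ \|h\|\le\sqrt W\}\ge\tfrac1{16}\big(13\sqrt{L+1}\,2^L\big)^{-M}.\tag{18}$$

Lemma 4.1(a), applied to the layers $0,\dots,j$, gives

$$\mathbb P\{\|h\|\le2^{-j}\sqrt W\}\le e^{4K+W-(L+j)W},\qquad0\le j\le L.$$

For fixed $h\ne0$, the chi-square lower tail gives $\mathbb P\{\|\Phi h\|\le s\|h\|\}\le(2s)^M$. Split the event in (18) into the shells $2^{-j-1}\sqrt W<\|h\|\le2^{-j}\sqrt W$ for $0\le j<L$, and the remaining ball. Its probability is at most

$$\sum_{j=0}^L4^M\,2^{-(L-j)M}\,e^{4K+W-(L+j)W}.$$

Compare the largest term with (18), using $M,K\le3W$. For some $j\le L$,

$$(L+j)W\le jM\log2+CW\log L.$$

For large $L$ this forces $j\ge1$, and therefore

$$\frac MG\ge1+\frac{L-C\log L}j\ge2-\frac{C\log L}L.\qquad\blacksquare$$

## 6 Conclusion

For exactly sparse nested signals with known layer sparsities $K_l\ge2$, we have determined the order of the number of measurements for every amplification $A\ge15$ and failure probability at most $1/2$. Relative to sparsity in levels, no refinement of HCoSaMP can gain more than a constant factor in a uniform guarantee. From ordering alone, none can gain more than a doubly logarithmic factor for a fixed signal.

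Under the assumptions of Theorem 4.2, adapting the matrix to the layers improves the leading constant over Gaussian sampling by a factor of up to two. The leading constant for nonmonotone $t_l$, and an efficient decoder attaining $G$, remain open.

## Appendix 1

*Proof of Lemma 4.1.* (a) Give each cell in layer $l$ the weight $\lambda_l$. A cell in a layer of $I$ where $z$ and $z'$ occupy different positions contributes at least $\rho^2\lambda_l$ to $\|z-z'\|^2$. On the stated event, the cells in layers of $I$ where the positions agree thus have total weight at least $\sum_{l\in I}k_l\lambda_l-s$. Agreements are independent, and each has probability $1/\lfloor N_l/K_l\rfloor\le e^{3-\lambda_l}$. A union bound over at most $2^K$ sets of cells proves the claim.

(b) The random signs and (1) give $\mathbb E\|\Phi z\|^2\le2R^2$. By Markov's inequality, with probability at least $1/4$ the property holds and $\|\Phi z\|\le3R$. Let $\pi(\Phi)$ be the conditional probability of this event given $\Phi$.

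By the usual volume bound, the ball of radius $3R$ in $\mathbb R^M$ can be partitioned into $Q\le(1+12R/\epsilon)^M\le(13R/\epsilon)^M$ sets of diameter at most $\epsilon$. Given $\Phi$, the Cauchy–Schwarz inequality shows that both copies have the property and are mapped into the same set with probability at least $\pi(\Phi)^2/Q$. Finally, $\mathbb E\,\pi(\Phi)^2\ge1/16$. ∎

## Appendix 2

*Proof of Lemma 4.2.* We use two published estimates for a Gaussian $M\times k$ matrix $X$. First, by [15, Theorem II.13], with probability at least $1-2e^{-Ms^2/2}$ all unit vectors $h$ satisfy

$$\big|\|Xh\|-1\big|\le\sqrt{k/M}+s.$$

For $k>M$, the upper bound follows by transposition and the lower bound is trivial. Second, by [16, Proposition A.3], for $2\le k\le M$,

$$\mathbb P\{\sigma_{\min}(X)\le s\}\le\Big(\frac{eMs}{M-k+1}\Big)^{M-k+1}.$$

Fix $S$ and let $k=|\Omega\cup S|$, so that $k\le\theta_S$. The first estimate, with $s=\sqrt{2\theta_S/M}$, shows that (8) fails with probability at most $2e^{-\theta_S}$. If $2\le k\le2K\le M/2$ and $2es\le1$, the second bound is at most $(2es)^{M-2K}$. So (9) fails with probability at most $e^{-\theta_S}$.

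Since $e^{-\lambda_l}\le K_l/(eN_l)$,

$$\sum_Se^{-\lambda(S)}=\prod_i(1+e^{-\lambda_i})\le e^{K/e}.$$

The total failure probability is at most $3e^{K/e-K-u}$, which is below $e^{-u}$ because $K\ge2$. ∎
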